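\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Convex Representation of Contracting Monotone Network Dynamics with Finite Input Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives convex constraints under which an implicit model is well-posed, contracting, monotone and positive, and proves a converse. The constraints extend those of Revay, Umenberger and Manchester: the $\ell_1$ metric becomes an $\ell_p$ metric, and the model may depend on a finite window of past inputs. Consider any $C^2$ network with bounded inputs that preserves the order of its states and contracts uniformly on a compact invariant box. We show that its trajectories from that box are reproduced exactly by a model, with the same state and graph, that the constraints certify to be contracting and order-preserving. Monotonicity in the input is also certified if each partial derivative of the dynamics is identically zero or everywhere positive. For out-degree $d$, the worst-case loss in the certified rate is the factor $d^{1/p}$. The window needed for contraction and order preservation depends on $\ell_\infty$ bounds for the dynamics and not on the number of nodes. Its dependence on the rate is optimal, up to a logarithm, among all convex sets of implicit models with input memory.
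\end{abstract}

\section{Introduction}

A model fitted to data need not share the qualitative properties of the system that produced the data, so these properties are often imposed as constraints. In this paper we study such constraints for networked systems
\begin{equation}\label{eq:sys}
x_{t+1}=a(x_t,u_t),
\end{equation}
with state $x_t\in\R^n$ and input $u_t\in U\subseteq\R^m$. We construct model sets that:
\begin{enumerate}
\item are described by convex constraints which separate over the network,
\item contain only contracting and order-preserving models,
\item together contain an exact model of every smooth order-preserving network that contracts uniformly on a compact operating region.
\end{enumerate}
Revay, Umenberger and Manchester \cite{rum} obtained the first two properties, and the third for linear systems. The difficulty in the nonlinear case is that the third property conflicts with convexity. We show that no convex set of implicit models without memory has the second and third properties, and that a finite window of past inputs removes the obstruction.

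\subsection{Identification of Stable Models}

The joint search for a model and a contraction metric is not convex in an explicit parametrization. Tobenkin, Manchester and Megretski \cite{tmm} convexified it by using implicit models and a tangent bound on a quadratic metric. We use the $\ell_p$ form of their bound. Theorem~1 of \cite{rum} uses an $\ell_1$ metric, which gives constraints that can be distributed.

Later work includes recurrent equilibrium networks \cite{ren}, tests for contraction in weighted $\ell_p$ norms \cite{jdb,pdb}, and the synthesis of systems that are incrementally stable in the $\ell_1$ and $\ell_\infty$ norms \cite{kl}. Each of these requires a metric of a prescribed type, which a contracting system need not have.

Two ideas behind our use of past inputs are classical. The state of a system with fading memory is approximately a function of its recent inputs \cite{bc}. For switched linear systems, quadratic Lyapunov functions indexed by finitely many past modes are necessary and sufficient for uniform stability \cite{ld}.

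\subsection{Monotone and Positive Systems}

Stable positive linear systems have separable Lyapunov functions \cite{bp}, and this yields a convex parametrization of all of them \cite{um}, \cite[Thm.~2]{rum}. Diagonal Lyapunov functions also exist in the time-varying case \cite{kr}.

For nonlinear monotone systems, separable metrics give sufficient conditions for stability \cite{coogan}, and the known converses are partial. Manchester and Slotine \cite[Thm.~7]{ms} construct a time-varying separable metric near a given trajectory. Kawano, Besselink and Cao \cite{kbc} obtain diagonal metrics whose weights depend on the whole state. Our weights are also built from the variational system. We make them causal functions of finitely many inputs, and embed them in a model that satisfies jointly convex constraints at every state.

\subsection{Contributions}

Theorem~\ref{thm:main} extends the constraints of \cite[Thm.~1]{rum} to every exponent $p\in[1,\infty)$ and memory $T\ge0$. It also supplies two sign conditions that are missing there. Theorem~\ref{thm:converse} is the converse, for $C^2$ order-preserving networks with bounded inputs on a compact invariant box. It covers monotonicity in the input when the Jacobians have a constant nonnegative sign pattern. Theorems~\ref{thm:rate} and~\ref{thm:memory} show that both extensions are needed: the former gives the sharp loss in rate for each $p$, and the latter bounds the memory from below for arbitrary convex constraints.

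\section{Preliminaries and Problem Setup}

\subsection*{Notation}
Inequalities between vectors or matrices are entrywise, and $\succeq$ is the semidefinite order. The vector of ones is $\one$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$ norm and its induced matrix norm. A box is a product of closed intervals with nonempty interior. The input set $U$ is a box, possibly all of $\R^m$. We use the convention $0^0=1$.

\subsection{Contraction Analysis}

The following definitions apply to \eqref{eq:sys} and to the models below.

\begin{definition}[Contraction]
A system is contracting with rate $\alpha\in(0,1)$ if, for each input sequence, initial time $s$ and bounded set of initial states, there is a constant $C$ such that any two solutions starting in that set satisfy
\[
\|x_t-x'_t\|\le C\alpha^{t-s}\|x_s-x'_s\|,\qquad t\ge s.
\]
\end{definition}

\subsection{Monotone and Positive Systems}

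\begin{definition}
A system is \emph{order-preserving} if, for a common input, $x_t\ge x'_t$ implies $x_{t+1}\ge x'_{t+1}$. It is \emph{monotone} if $x_0\ge x'_0$ and $u_t\ge u'_t$ for all $t$ imply $x_t\ge x'_t$ for all $t$. It is \emph{positive} if nonnegative initial states and inputs give nonnegative states.
\end{definition}

Write $A=\partial a/\partial x$ and $B=\partial a/\partial u$. Then \eqref{eq:sys} is order-preserving when $A\ge0$, and monotone when also $B\ge0$.

\subsection{Network Structure}

Each scalar state is a node, and a subsystem with a vector state is a group of nodes. Let $\cA$ and $\cB$ be the zero--one matrices that mark the entries of $A$ and $B$ which are not identically zero. If $\cA_{ij}=1$, then $j$ is upstream of $i$ and $i$ is downstream of $j$. Let $d\ge1$ bound the number of downstream neighbours of a node, counting self-loops.

The input entry $u_{t-k,l}$, $k\ge1$, is an \emph{ancestor} of $x_{t,i}$ if $(\cA^{k-1}\cB)_{il}>0$. These are the inputs that can reach node $i$ at time $t$ by travelling along one edge per step.

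\subsection{Problem Statement}

A model \emph{represents} \eqref{eq:sys} on $X$ if every trajectory of \eqref{eq:sys} with $x_0\in X$ and inputs in $U$ satisfies the model equations for all $t\ge0$. We seek convex sets of models with behavioral guarantees that represent all networks having those behaviors. The model equations should involve only measured states and inputs, so that their residual on data is linear in the unknown functions.

\section{Convex Behavioral Constraints}

Fix an integer $T\ge0$ and let $h_t=(u_{t-T},\dots,u_t)$, with entries of negative index omitted. We consider models
\begin{equation}\label{eq:model}
e(x_{t+1},h_{t+1})=f(x_t,h_t),
\end{equation}
where $e$ and $f$ take values in $\R^n$ and are $C^1$ for each window length. The first $T$ steps use shorter windows, and the model is time-invariant afterwards. The models of \cite{rum} are the case $T=0$.

\begin{definition}[Well-Posed]
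A model is well-posed if, for every time, state and input sequence, its equations have exactly one solution $x_{t+1}\in\R^n$.
\end{definition}

Let $E=\partial e/\partial x$ and $F=\partial f/\partial x$, evaluated at $(x,h_t)$. A superscript $+$ denotes evaluation at $(y,h_{t+1})$, where $y\in\R^n$ is arbitrary. For $-1\le k\le\min(t,T)$ let
\[
K_k=\frac{\partial}{\partial u_{t-k}}\big[f(x,h_t)-e(y,h_{t+1})\big].
\]

\subsection{Stability and Monotonicity Constraints}

The design parameters are $T$, an exponent $p\in[1,\infty)$, a rate $\alpha\in(0,1)$, and nonnegative $n\times m$ matrices $M_1,\dots,M_T$. These matrices are lower bounds on the response to past inputs, and may be zero. We put $M_0=M_{T+1}=0$.

The certificate includes a bounded function $P(h_t)\in\R^n$ with positive entries that does not depend on $u_t$. Define $G(x,h_t)\in\R^n$ by
\begin{equation}\label{eq:G}
G_j=pE_{jj}-(p-1)P_j-\sum_{i\ne j}\big(|E_{ij}|+(p-1)|E_{ji}|\big).
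\end{equation}
Each inequality below is required for all $x,y\in\R^n$, all $t\ge0$ and all inputs in $U$, unless stated otherwise.

\begin{theorem}\label{thm:main}
The model \eqref{eq:model} is:
\begin{enumerate}[(a)]
\item \textbf{well-posed} if, for some $\mu>0$, one of the following two conditions holds throughout:
\begin{equation}\label{eq:wp}
G\ge\mu\one,\qquad\text{or}\qquad E+E^\top\succeq\mu I;
\end{equation}
\item \textbf{contracting} with rate $\alpha$ if (a) holds and there are nonnegative matrix functions $S(x,h_t)$ and $Q(x,h_t)$ with
\begin{gather}
|F_{ij}|\le S_{ij}^{1/p}Q_{ij}^{1-1/p},\qquad Q\one\le P^+,\label{eq:row}\\
\one^\top S\le\alpha^pG^\top;\label{eq:col}
\end{gather}
\item \textbf{order-preserving} if (a) holds, $F\ge0$, and $E_{ij}\le0$ for $i\ne j$;
\item \textbf{positive} if (c) holds and $e(0,h_{t+1})\le f(0,h_t)$ for all nonnegative inputs;
\item \textbf{monotone} if (c) holds, $K_{-1}\ge0$, and
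\begin{equation}\label{eq:mon}
FM_k+K_k\ge E^+M_{k+1},\quad 0\le k\le\min(t,T).
\end{equation}
\end{enumerate}
With either choice in \eqref{eq:wp}, these constraints are jointly convex in $(e,f,P,S,Q)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The metric behind (b) is $\sum_iP_i^{1-p}|(E\delta)_i|^p$. When $p=1$, the variables $P$ and $Q$ drop out. If also (c) holds, then (b) reduces to $\one^\top(\alpha E-F)\ge0$, which for $T=0$ is the condition of \cite[Thm.~1(e)]{rum}. The first alternative in \eqref{eq:wp} avoids the semidefinite constraint used there.

\begin{remark}
Two parts of \cite[Thm.~1]{rum} need amendment as printed. Its part (b) has $\one^\top E$ in place of $G^\top$. That condition holds for $E=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, $F=S=2I$ and $\alpha=2/3$, although $E^{-1}F$ has the eigenvalue $2$. Its part (c) omits $K_{-1}\ge0$, and so admits $x_{t+1}+u_{t+1}=x_t/2$, which is not monotone. With these amendments, that theorem is contained in the case $p=1$, $T=0$ of Theorem~\ref{thm:main}.
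\end{remark}

\section{Distributed Representation}

\subsection{Distributed Model}

We call a model and its certificate \emph{local} if:
\begin{itemize}
\item $e_i$, $P_i$ and column $i$ of $S$ depend only on $x_i$ and the ancestors of $x_{t,i}$;
\item $f_i$ and row $i$ of $Q$ depend only on the states upstream of $i$ and the ancestors of $x_{t+1,i}$;
\item $S_{ij}=Q_{ij}=0$ whenever $\cA_{ij}=0$.
\end{itemize}
These restrictions are linear, and they make $E$ diagonal. Entry $j$ of \eqref{eq:col} then involves only the unknowns of node $j$ and its outgoing edges. Every other constraint involves one node and its incoming edges. These are the downstream and upstream partitions on which the ADMM algorithm of \cite{rum} is based.

\subsection{Necessity of the Constraints}

\begin{assumption}\label{ass}
The boxes $X\subset\R^n$ and $U$ are compact. The map $a$ is $C^2$ with $A\ge0$ on $\R^n\times U$, and $a(X\times U)\subseteq X$.
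\end{assumption}

We say that the network is \emph{uniformly contracting} on $X$, with constants $C\ge1$ and $\beta\in(0,1)$, if
\begin{equation}\label{eq:unif}
\|x_t-x'_t\|\le C\beta^t\|x_0-x'_0\|
\end{equation}
for all $x_0,x'_0\in X$ and all common inputs in $U$.

Let $D\ge1$ bound the diameter of $X$, and let $X'$ be the set of points within distance $2CD$ of $X$. Let $\Lambda\ge1$ bound $\|A\|$, $\|B\|$ and the Lipschitz constant of $A$ on $X'\times U$. All of these quantities refer to the $\ell_\infty$ norm.

\begin{theorem}\label{thm:converse}
Suppose that Assumption~\ref{ass} and \eqref{eq:unif} hold, and that
\[
\eps:=\alpha d^{-1/p}-\beta>0,\qquad T\ge\frac5\eps\ln\frac{4CD\Lambda}{\eps}.
\]
Then \eqref{eq:sys} is represented on $X$ by a local model satisfying (a), (b) and (c) of Theorem~\ref{thm:main}. This model also satisfies:
\begin{enumerate}[(i)]
\item condition (d), if the network is positive and $0\in X$;
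\item condition (e) with $M_k=\gamma^k\cA^{k-1}\cB$ for $1\le k\le T$, if $A\ge2\gamma\cA$ and $B\ge2\gamma\cB$ on $X'\times U$ for some $\gamma\in(0,1]$, and $T$ exceeds a threshold depending only on $C,D,\Lambda,\eps,p,\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

The design parameters depend on the network only through its graph and the listed constants. A single convex set therefore represents all networks on a given graph that share these constants, and the choice of $p$ and $T$ does not involve $n$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the network is uniformly contracting on $X$ if and only if it is represented on $X$ by a local model satisfying (a)--(c) for some design parameters. If each entry of $A$ and $B$ is identically zero or everywhere positive, the equivalence also holds with (e) added.
\end{corollary}
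\begin{proof}
Given \eqref{eq:unif}, choose $\alpha\in(\beta,1)$, take $p$ large and apply Theorem~\ref{thm:converse}. Under the sign condition, compactness provides $\gamma$. Conversely, \eqref{eq:decay} below with $s=0$ gives \eqref{eq:unif}, because $P(h_0)$ is constant and $E$ is bounded on $X\times U$ at time $0$.
\end{proof}

\section{Discussion}

\subsection{Conservatism of a Fixed Exponent}

The factor $d^{1/p}$ in Theorem~\ref{thm:converse} cannot be reduced by using more memory or nonlocal models.

\begin{theorem}\label{thm:rate}
Let $d\ge2$ and $\beta,\eta\in(0,1)$. There is a monotone network with $d$ nodes, satisfying Assumption~\ref{ass} and \eqref{eq:unif} with $C=1$, with the following properties. Every model that represents it on $X$ and satisfies (a) and (b), for any $T$, has
\[
\alpha\ge(1-\eta)\,d^{1/p}\beta.
\]
Whenever $d^{1/p}\beta\le\alpha<1$, it is represented by a model with $T=0$ that satisfies (a), (b), (c) and (e).
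\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

For any $\beta>1/d$ and small $\eta$, the conditions of \cite[Thm.~1(e)]{rum} thus certify no rate at all for this network. Theorem~\ref{thm:main} certifies every rate above $\beta$, without memory.

\subsection{Necessity of Input Memory}

One might hope to avoid memory by finding better convex constraints. To rule this out, consider \emph{general implicit models with memory $T$},
\begin{equation}\label{eq:general}
g_t(x_{t+1},x_t,u_{t-T},\dots,u_{t+1})=0.
\end{equation}
Here the maps $g_t$ are continuous, take values in a fixed Euclidean space, and are independent of $t$ for large $t$. This form includes \eqref{eq:model}.

\begin{theorem}\label{thm:memory}
There are absolute constants $C,D,\Lambda$ and $\kappa\in(0,1)$ such that the following holds for every $T\ge0$. There exist two monotone networks on the same graph, with $d=2$, that satisfy Assumption~\ref{ass} and \eqref{eq:unif} with these constants and $\beta=\kappa^{1/(T+3)}$. No convex set of well-posed, order-preserving, contracting models \eqref{eq:general} represents both on $X$.
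\end{theorem}
\begin{proof}See Appendix~\ref{app:memory}.\end{proof}

The case $T=0$ shows that no convex conditions on the models of \cite{rum} capture all contracting monotone networks. In general, memory of order $(1-\beta)^{-1}$ is necessary. Theorem~\ref{thm:converse} with $\eps=(1-\beta)/2$ attains this order for (a)--(c), up to a logarithmic factor.

\subsection{Scope of the Representation}

The model of Theorem~\ref{thm:converse} agrees with $a$ along every trajectory from $X$. It may differ from $a$ at a state that the network cannot occupy after the given input window.

Local models need this freedom. Consider
\[
a_1=\tanh(2x_1+10x_2-10),\qquad a_2=x_1/10
\]
on $[-1,1]^2$. After one step $|x_2|\le0.1$, and there $\|A\|\le0.1$, so the network is uniformly contracting. At $x=(0,1)$, however, $a_1=x_1$ and $A_{11}=2$. Suppose a local model satisfying (a) and (b) agreed with $a$ on all of $X$ at all times. For $t\ge T$, inequality \eqref{eq:chain} below would give $2^pW\le\alpha^pW$, where $W>0$ is the value of $P_1^{1-p}E_{11}^p$ at $x_1=0$. This is impossible.

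A contracting network can also be described by its $k$-step map for large $k$. That description couples states up to $k$ edges apart and carries $k$ past states. Our model remains a first-order recursion on the original graph, and only input values are relayed further.

The construction gives a sum-separable metric $\sum_iP_i(h_t)|\delta_i|^p$ along all trajectories from $X$. It does not characterize the networks that have a separable metric without memory, a question raised in \cite{ms,rum}. The functions $f_i$ need not be additive in their arguments, and the weights can span a wide range. We make no claim about the number of basis functions required or about numerical conditioning.

\section{Conclusion}

With an $\ell_p$ metric and a finite window of past inputs, convex separable constraints become necessary as well as sufficient for uniform contraction of $C^2$ order-preserving networks on a compact invariant box with bounded inputs. The loss in rate is sharp for these constraints, and the memory is nearly optimal for any convex constraints on models of the form \eqref{eq:general}. It remains open whether the sign condition used to certify monotonicity in the input can be removed.

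\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $N_t(z)=\sum_iP_i(h_t)^{1-p}|z_i|^p$. We first record two consequences of the definition of $G$.

\begin{lemma}\label{lem}
For every $\xi\in\R^n$, the sum $\sum_jG_j|\xi_j|^p$ is at most $N_t(E\xi)$, and also at most $p\|\xi\|_p^{p-1}\|E\xi\|_p$.
\end{lemma}
\begin{proof}
We have $|(E\xi)_i|\ge E_{ii}|\xi_i|-\sum_{j\ne i}|E_{ij}||\xi_j|$. Multiply by $p|\xi_i|^{p-1}$, sum over $i$, and use Young's inequality $p|\xi_i|^{p-1}|\xi_j|\le(p-1)|\xi_i|^p+|\xi_j|^p$. This gives
\[
\sum_j\big(G_j+(p-1)P_j\big)|\xi_j|^p\le p\sum_i|\xi_i|^{p-1}|(E\xi)_i|.
\]
H\"older's inequality yields the second bound. The first follows from Young's inequality in the form
\[
p|\xi_i|^{p-1}|z_i|\le(p-1)P_i|\xi_i|^p+P_i^{1-p}|z_i|^p.\qedhere
\]
\end{proof}

\textit{Well-posedness:} By Lemma~\ref{lem} or the Cauchy--Schwarz inequality, either condition in \eqref{eq:wp} gives a constant $c>0$ with
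\begin{equation}\label{eq:lower}
\|E\xi\|\ge c\|\xi\|\qquad\text{for all }x,\ h_t,\ \xi.
\end{equation}
Hadamard's theorem \cite[Thm.~5.3.10]{or} states that a $C^1$ map of $\R^n$ whose Jacobian has a uniformly bounded inverse is a bijection of $\R^n$. Hence $e(\cdot,h_t)$ is a diffeomorphism, and its inverse is $c^{-1}$-Lipschitz.

\textit{Contraction:} By \eqref{eq:row} and H\"older's inequality,
\[
|(F\xi)_i|^p\le(P_i^+)^{p-1}\sum_jS_{ij}|\xi_j|^p.
\]
Together with \eqref{eq:col} and Lemma~\ref{lem}, this gives
\begin{equation}\label{eq:chain}
N_{t+1}(F\xi)\le\alpha^p\sum_jG_j|\xi_j|^p\le\alpha^pN_t(E\xi).
\end{equation}
Put $z_t=e(x_t,h_t)$. The map $z_t\mapsto z_{t+1}$ has Jacobian $FE^{-1}$, and the norms $N_t^{1/p}$ do not depend on the state. Integration along a segment gives $N_{t+1}(z_{t+1}-z'_{t+1})\le\alpha^pN_t(z_t-z'_t)$. Since $P$ is bounded, there is a constant $c'$ with
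\begin{equation}\label{eq:decay}
\|x_t-x'_t\|\le c'\alpha^{t-s}N_s\big(e(x_s,h_s)-e(x'_s,h_s)\big)^{1/p}.
\end{equation}
Contraction follows because $e(\cdot,h_s)$ is Lipschitz on bounded sets.

\textit{Order preservation:} Both conditions in \eqref{eq:wp} persist when a nonnegative multiple of $I$ is added to $E$. So every real eigenvalue of $E$ is positive. A matrix with this property and nonpositive off-diagonal entries has a nonnegative inverse \cite[Ch.~6, Thm.~2.3]{bp}. Thus $e(\cdot,h_{t+1})^{-1}$ and $f(\cdot,h_t)$ both preserve order.

\textit{Positivity:} If $x_t\ge0$ and the inputs are nonnegative, then $f(x_t,h_t)\ge f(0,h_t)\ge e(0,h_{t+1})$. Hence $x_{t+1}\ge0$.

\textit{Monotonicity:} Join two ordered pairs of initial states and input sequences by a segment. Let $\delta_t$ and $\upsilon_t\ge0$ be the derivatives of the state and input along it. We claim that
\[
\delta_t\ge\sum_{k=0}^{\min(t,T)}M_k\upsilon_{t-k}.
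\]
This holds at $t=0$ because $M_0=0$. If it holds at $t$, then with sums over the same range,
\begin{align*}
E^+\delta_{t+1}&=F\delta_t+K_{-1}\upsilon_{t+1}+\textstyle\sum_kK_k\upsilon_{t-k}\\
&\ge\textstyle\sum_k(FM_k+K_k)\upsilon_{t-k}\\
&\ge E^+\textstyle\sum_kM_{k+1}\upsilon_{t-k}.
\end{align*}
Multiplication by $(E^+)^{-1}\ge0$ proves the claim at $t+1$. In particular $\delta_t\ge0$, and integration gives monotonicity.

\textit{Convexity:} The entries of $G$ are concave in $(e,P)$, and the geometric mean in \eqref{eq:row} is concave. The other constraints are linear inequalities or linear matrix inequalities.\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The input window confines the state to a small box, on which the Jacobian is nearly constant. We construct weights adapted to that box and then saturate the model outside it.

Put $\lambda=\alpha d^{-1/p}=\beta+\eps$ and $\nu=\beta+\eps/2$. Define
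\begin{align*}
T_0&=\lceil2\eps^{-1}\ln(2C)\rceil,\\
T_1&=T_0+\lceil\eps^{-1}\ln(24C^3D\Lambda^2\eps^{-3})\rceil.
\end{align*}
Then $T_1\le2+\eps^{-1}\ln(96C^5D\Lambda^2\eps^{-3})\le T$. Since $\ln(\nu/\beta)\ge\eps/2$ and $\ln(1/\beta)\ge\eps$,
\begin{equation}\label{eq:T01}
C(\beta/\nu)^{T_0}\le1,\qquad \eta:=CD\beta^{T_1-T_0}\le\frac{\eps^3}{24C^2\Lambda^2}.
\end{equation}

\textit{Step 1: Locating the state.} Fix $x^\circ\in X$, with $x^\circ=0$ in case (i). Let $\hat x_t$ be the state at time $t$ of \eqref{eq:sys} started from $x^\circ$ at time $\max(0,t-T)$. It is a function of $h_t$ that does not depend on $u_t$. By invariance and \eqref{eq:unif}, every trajectory from $X$ satisfies
\begin{equation}\label{eq:tube}
\|x_t-\hat x_t\|\le r_t:=CD\beta^{\min(t,T)}.
\end{equation}

\textit{Step 2: Weights along a trajectory.} For a trajectory in $X$, write $A_t=A(x_t,u_t)$ and $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(t,t)=I$. Differentiating \eqref{eq:unif} at interior points and using continuity gives $\|\Phi(t,s)\|\le C\beta^{t-s}$. Define
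\[
v_t=\sum_{k=0}^{T_0-1}\nu^{-k}\Phi(t,t-k)\one.
\]
Since $A\ge0$, we have $\one\le v_t\le(2C/\eps)\one$. The vector $\nu^{-1}A_tv_t$ is obtained from $v_{t+1}$ by replacing the term $k=0$, which is $\one$, by the term $k=T_0$. The latter is at most $\one$ by \eqref{eq:T01}, so
\begin{equation}\label{eq:v}
A_tv_t\le\nu v_{t+1}.
\end{equation}

Suppose the states and inputs of two trajectories in $X$ differ by at most $\Delta$ at the times $t-T_0,\dots,t-1$. The identity
\[
\Phi(t,s)-\Phi'(t,s)=\sum_{j=s}^{t-1}\Phi(t,j+1)(A_j-A'_j)\Phi'(j,s)
\]
shows that
\begin{equation}\label{eq:sens}
\|v_t-v'_t\|\le C^2\Lambda\Delta\sum_{k\ge1}k\beta^{k-1}\nu^{-k}\le\frac{4C^2\Lambda}{\eps^2}\Delta.
\end{equation}

\textit{Step 3: Weights determined by the input.} For $t\ge T$, let $w_t$ be the value of $v_t$ on the trajectory started from $x^\circ$ at time $t-T_1$. For $t<T$, let $w_t=(\lambda/\Lambda)^{T-t}\one$. Then $w_t$ is a $C^1$ function of $h_t$ that does not depend on $u_t$.

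Each term of $w_{t,i}$ is a product of Jacobian entries along a path ending at node $i$ at time $t$. An entry in row $j$ of $A$ depends only on the arguments of $a_j$. Hence $w_{t,i}$ depends only on ancestors of $x_{t,i}$, and only on those at lags up to $T_1$.

We claim that
\begin{equation}\label{eq:w}
A(\chi,u_t)w_t\le\lambda w_{t+1}\quad\text{whenever }\|\chi-\hat x_t\|\le2r_t.
\end{equation}
Such a point $\chi$ lies in $X'$. For $t<T$ the claim follows from $\|A\|\le\Lambda$ and $w_T\ge\one$.

For $t\ge T$, compute $v_t$ and $v_{t+1}$ on the trajectory that defines $\hat x_t$. By \eqref{eq:unif} and \eqref{eq:sens}, they differ from $w_t$ and $w_{t+1}$ by at most $\eta':=4C^2\Lambda\eta/\eps^2$. Since $r_t\le\eta$,
\[
\|(A(\chi,u_t)-A(\hat x_t,u_t))w_t\|\le2\Lambda\eta\cdot2C/\eps\le\eta'.
\]
Now \eqref{eq:v} gives $A(\chi,u_t)w_t\le\nu w_{t+1}+(\Lambda+2)\eta'\one$. By \eqref{eq:T01}, $(\Lambda+2)\eta'\le3\Lambda\eta'\le\eps/2$. As $w_{t+1}\ge\one$, this proves \eqref{eq:w}.

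\textit{Step 4: The model.} Let $P_i(h_t)=w_{t,i}^{-p}$ and $L=(\Lambda/\lambda)^{pT}$, so that $(\eps/2C)^p\le P_i\le L$. In products we treat $P$ as a diagonal matrix.

Choose a smooth odd function $\sigma$ with $0\le\sigma'\le1$, $|\sigma|\le2$ and $\sigma(s)=s$ on $[-1,1]$. Let $\sigma_t(s)=r_t\sigma(s/r_t)$, applied entrywise to vectors. With $\chi=\hat x_t+\sigma_t(x-\hat x_t)$, define
\begin{align}
e(x,h_t)&=Lx-(LI-P)\,\sigma_t(x-\hat x_t),\label{eq:e}\\
f(x,h_t)&=(LI-P^+)\,\hat x_{t+1}+P^+a(\chi,u_t).\label{eq:f}
\end{align}
Both $P^+$ and $\hat x_{t+1}$ are functions of $h_t$, so this is a model of the form \eqref{eq:model}.

On a trajectory from $X$, both saturations act as the identity, by \eqref{eq:tube}. Then $\chi=x_t$, and both sides of \eqref{eq:model} equal $(LI-P^+)\hat x_{t+1}+P^+x_{t+1}$. The model therefore represents the network.

\textit{Step 5: Conditions (a)--(c).} Let $\Sigma=\diag\sigma'_t(x-\hat x_t)$, and evaluate $A$ and $B$ at $(\chi,u_t)$. Then
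\[
E=P+(LI-P)(I-\Sigma),\qquad F=P^+A\Sigma\ge0.
\]
The matrix $E$ is diagonal and $E_{jj}\ge P_j$. Hence $G_j\ge P_j$, which proves (a) and (c).

Put $R_{ij}=A_{ij}w_{t,j}/(\lambda w_{t+1,i})$. By \eqref{eq:w}, $R\ge0$ and $R\one\le\one$. Choose
\[
Q_{ij}=P_i^+R_{ij},\qquad S_{ij}=\lambda^pP_j\cA_{ij}.
\]
Then $Q\one\le P^+$ and $\sum_iS_{ij}\le d\lambda^pP_j\le\alpha^pG_j$. On an edge, $R_{ij}\le1$ gives
\[
S_{ij}^{1/p}Q_{ij}^{1-1/p}\ge\lambda w_{t,j}^{-1}w_{t+1,i}^{1-p}R_{ij}=P_i^+A_{ij}\ge F_{ij}.
\]
Off the edges, $F_{ij}=0$. This proves (b). Since $\hat x_{t,i}$ and $w_{t,i}$ depend only on ancestors of $x_{t,i}$, the model and certificate are local.

\textit{Step 6: Condition (d).} In case (i), nonnegative inputs give $\hat x_t\ge0$. At $x=0$ we have $\chi=\hat x_t-\sigma_t(\hat x_t)\ge0$, so $a(\chi,u_t)\ge0$. Therefore
\begin{align*}
f(0,h_t)&\ge(LI-P^+)\hat x_{t+1}\\
&\ge(LI-P^+)\sigma_{t+1}(\hat x_{t+1})=e(0,h_{t+1}).
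\end{align*}

\textit{Step 7: Condition (e).} Assume the hypotheses of (ii). By \eqref{eq:e}, $K_{-1}=0$. Fix $0\le k\le\min(t,T)$, and let $\partial$ denote differentiation with respect to $u_{t-k}$. The chain rule and the lower bounds on $A$ and $B$ give
\[
\partial\hat x_t\ge M_k,\qquad\partial\hat x_{t+1}\ge2M_{k+1}.
\]
The end cases are included, because $M_0=M_{T+1}=0$.

Let $Y=A\Sigma M_k+\partial[a(\chi,u_t)]$. For $k=0$ we have $Y=B\ge2M_1$. For $k\ge1$,
\[
Y=A\big(\Sigma M_k+(I-\Sigma)\partial\hat x_t\big)\ge AM_k\ge2M_{k+1}.
\]
Put $\zeta=a(\chi,u_t)-\hat x_{t+1}-\sigma_{t+1}(y-\hat x_{t+1})$, and let $Z_{il}=\zeta_i\,\partial P_i^+/\partial u_{t-k,l}$. Differentiating \eqref{eq:e} and \eqref{eq:f} gives
\begin{align*}
FM_k+K_k&=P^+Y+(E^+-P^+)\,\partial\hat x_{t+1}+Z\\
&\ge2E^+M_{k+1}+Z.
\end{align*}
It remains to show that $|Z_{il}|\le(E^+M_{k+1})_{il}$.

Suppose $Z_{il}\ne0$. By Step~3, we have $t+1\ge T$, $k+1\le T_1$ and $(\cA^k\cB)_{il}\ge1$. Hence
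\[
(E^+M_{k+1})_{il}\ge P_i^+\gamma^{T_1}.
\]
By \eqref{eq:unif}, $\|a(\hat x_t,u_t)-\hat x_{t+1}\|\le r_{t+1}$, so
\[
\|\zeta\|\le2\Lambda r_t+3r_{t+1}\le5\Lambda CD\beta^{T-1}.
\]
Changing one input entry by $\Delta$ changes later states by at most $C\Lambda\Delta$. By \eqref{eq:sens}, the partial derivatives of $w_{t+1,i}$ are therefore bounded by $4C^3\Lambda^2/\eps^2$. Since $w_{t+1,i}\ge1$ and $\beta\le\exp(-\eps)$,
\[
|Z_{il}|\le20\,pC^4D\Lambda^3\eps^{-2}\exp(-\eps(T-1))\,P_i^+.
\]
The number $T_1$ does not depend on $T$. The right side is thus at most $P_i^+\gamma^{T_1}$ once $T$ exceeds a threshold of the stated kind. This proves \eqref{eq:mon}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\textit{The network:} Let $X=[-1,1]^d$ and $U=[1,d]\times[-d,-1]$, and write $u=(u^1,u^2)$. Choose smooth functions $\pi_j\ge0$ on $[1,d]$ with $\sum_j\pi_j=1$ and $\pi_j(j)=1$, and a constant $b\ge\max\sum_j|\pi'_j|$. Define
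\begin{multline*}
a_i(x,u)=\tanh\Big(\beta\eta\tanh x_i+b(u^1+u^2)\\
+\beta(1-\eta)\sum_j\pi_j(u^1)\tanh x_j\Big).
\end{multline*}
Then $X$ is invariant, $A\ge0$, $B\ge0$ and $\|A\|\le\beta$. The last assertion of the theorem follows by taking $e=x$, $f=a$, $P=\one$, $Q=A/\beta$ and $S_{ij}=\beta^p$.

\textit{The lower bound:} Let $\mathbf e_j$ be the $j$th unit vector. For the input $(j,-j)$ the origin is an equilibrium, with invertible Jacobian
\[
A^{(j)}=\beta\big(\eta I+(1-\eta)\one\mathbf e_j^\top\big).
\]
Consider a representing model that satisfies (a) and (b). Let $E_t,F_t,G_t$ be its values along the zero trajectory with inputs $u_t=(j_t,-j_t)$.

The map $x_0\mapsto x_t$ is a local diffeomorphism at the origin. Hence $e(a(x,u_t),h_{t+1})=f(x,h_t)$ for $x$ near $0$, and $E_{t+1}A^{(j_t)}=F_t$. It follows that $E_{t+1}$, and therefore $G_{t+1}$, does not depend on $u_{t+1}$. For $t\ge1$ we may thus choose $j_t$ to minimize $G_{t,j}$ over $j$.

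By \eqref{eq:col}, $G\ge0$. Lemma~\ref{lem} and \eqref{eq:chain} now give
\begin{align*}
\beta^p(1-\eta)^p\,\one^\top G_{t+1}&\le N_{t+1}(E_{t+1}A^{(j_t)}\mathbf e_{j_t})\\
&\le\alpha^pG_{t,j_t}\le\frac{\alpha^p}{d}\,\one^\top G_t.
\end{align*}
If $\alpha<(1-\eta)d^{1/p}\beta$, then $G_t\to0$. Since $P$ is bounded, \eqref{eq:chain} implies $F_t\to0$. Then $E_{t+1}\to0$, contradicting \eqref{eq:lower}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

The two networks send a scalar along curves on opposite sides of the diagonal of a square. Some convex combination of their models must send it to the diagonal, and this destroys contraction.

\textit{The networks:} For $\xi\in[-1,1]$ define
\[
\Gamma^\pm(\xi)=\xi\begin{bmatrix}1\\1\end{bmatrix}\pm\frac{1-\xi^2}{2}\begin{bmatrix}1\\-1\end{bmatrix}.
\]
Both curves are nondecreasing and run from $-\one$ to $\one$. Choose a smooth function $\pi\ge0$ on $\R$ with $|\pi'|\le3$ and $\pi(z)=z^2$ on $[-1,1]$. For $z\in\R^2$ and $b\in[-1,1]$ put
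\[
\psi(z,b)=\frac18\sum_{i=1}^2\big(3z_i+b\,\pi(z_i)\big).
\]

Let $\omega(\xi)=(3+|\xi|+|\xi|^3)/4$, so that $\int_0^1\omega=15/16$. There are $\kappa\in(0,1)$ and a smooth, odd, nondecreasing function $\varphi:\R\to[-1,1]$ with $\varphi(1)=1$ and $\omega(\varphi)\varphi'\le\kappa$. To construct it, take a smooth odd $\Omega$ with $\Omega'\ge\omega$ on $[-1,1]$ and $\Omega(1)<\kappa<1$. Then compose $\Omega^{-1}$ with a smooth odd function whose slope lies in $[0,\kappa]$ and which equals $\Omega(1)$ on $[1,\infty)$.

Let $N=T+1$. The state is $(s,q,y,z)\in\R^N\times\R^N\times\R^2\times\R^2$, with $X=[-1,1]^{2N+4}$ and $U=[-1,1]^2$. Put $\theta=(1+\varphi(q_N))/2$. With a prime denoting the next state, the networks $a^\pm$ are
\begin{gather*}
s'_1=\psi(z,u^1),\qquad q'_1=u^2,\\
s'_{k+1}=s_k,\qquad q'_{k+1}=q_k\qquad(1\le k<N),\\
y'=(1-\theta)\,\Gamma^\pm(\varphi(s_N))+\theta\one,\qquad z'=y.
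\end{gather*}
They are smooth and monotone, leave $X$ invariant, and have $d=2$. Their first and second derivatives on bounded $\ell_\infty$ balls have bounds independent of $T$.

\textit{Contraction:} Values circulate independently around the ring $s_1\to\dots\to s_N\to y\to z\to s_1$, which has $N+2$ stages. In one lap a value $s$ is mapped to $\psi((1-\theta)\Gamma^\pm(\xi)+\theta\one,b)$, where $\xi=\varphi(s)$ and $b$ is a value of $u^1$. The derivative with respect to $\xi$ is nonnegative and equals
\[
\tfrac14\big[(1-\theta)(3+2b\theta)+b(1-\theta)^2(\xi+\xi^3)\big]\le\omega(\xi).
\]
The lap map is therefore $\kappa$-Lipschitz in $s$.

For two solutions with a common input, the $q$ components coincide after $N$ steps. During those steps, or during any incomplete lap, a value passes through each nonlinear stage at most once. Differences then grow by at most an absolute factor. This gives \eqref{eq:unif} with $\beta=\kappa^{1/(N+2)}$ and an absolute constant $C$.

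\textit{Common transitions:} Suppose that models $g^+$ and $g^-$ represent $a^+$ and $a^-$, and that $g^\tau=(1-\tau)g^++\tau g^-$ is well-posed, order-preserving and contracting for all $\tau\in[0,1]$. We consider only times at which the models have become time-invariant. A transition consists of a state, its successor, and the inputs appearing in \eqref{eq:general}. If a transition occurs on trajectories of both networks, then it is a zero of $g^+$ and $g^-$, and hence a transition of every $g^\tau$.

Call the state $-\one$ and the input $-\one$ \emph{rest}. They form an equilibrium of both networks. We write $[s_N=c]$ for the state that differs from rest only in $s_N$, and similarly for $[y=\cdot\,]$.

Fix $c\in[-1,1]$, $b\in\{-1,1\}$ and a large time $t$. Start at rest and apply the rest input, except that $\varphi(u^2_{t-N})=c$ and $u^1_{t+2}=b$. The two networks follow the same trajectory up to time $t+N+2$, and
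\begin{equation}\label{eq:lap}
x_{t+1}=[y=c\one],\qquad x_{t+N+2}=[s_N=c(3+bc)/4].
\end{equation}
The input at time $t-N$ appears in none of the transitions between these two states. Every $g^\tau$ therefore maps the first state to the second whenever the inputs at times $t+1-T,\dots,t+N+2$ are at rest apart from $u^1_{t+2}=b$.

The next transition, at time $t+N+2$, involves the inputs at times $t+3,\dots,t+N+3$, all of which are at rest. Taking $c=b$, we find that under rest inputs every $g^\tau$ maps
\begin{equation}\label{eq:ends}
[s_N=b]\mapsto[y=b\one],\qquad b=\pm1.
\end{equation}
Taking $c=0$, we find that under rest inputs $g^\pm$ maps $[s_N=0]$ to $[y=\Gamma^\pm(0)]$.

\textit{The contradiction:} By \eqref{eq:ends} and order preservation, under rest inputs $g^\tau$ maps $[s_N=0]$ to a state $[y=y^\tau]$ with $y^\tau\in[-1,1]^2$. The function $\tau\mapsto y^\tau$ is bounded. Its graph is closed, by continuity of the models and uniqueness of solutions, so it is continuous. The difference $y_1^\tau-y_2^\tau$ runs from $1$ to $-1$. Hence $y^\tau=c\one$ for some $\tau$ and some $c\in[-1,1]$.

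Let $b=-1$ if $c\ge0$, and $b=1$ otherwise. Apply the input of period $N+2$ that is at rest except that $u^1=b$ at times congruent to $t+2$. The transition at time $t$ then involves only rest inputs. Let $H$ be the order-preserving map by which $g^\tau$ advances the state through one period from time $t$. By \eqref{eq:lap} and \eqref{eq:ends},
\begin{align*}
H([s_N=b])&=[s_N=b],\\
H([s_N=0])&=[s_N=c(3+bc)/4].
\end{align*}
If $c\ge0$, all iterates of $[s_N=0]$ are at least $[s_N=0]$, while $[s_N=-1]$ is fixed. If $c<0$, they are at most $[s_N=0]$, while $[s_N=1]$ is fixed. In either case, two solutions with the same input are at distance at least $1$ after every period. So $g^\tau$ is not contracting, a contradiction.\hfill$\square$

\end{document}
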